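# The number of predictors needed by generalized sliced inverse regression: Complete models in which no finite number suffices

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the central class is complete, it is spanned by the eigenfunctions of the generalized sliced inverse regression (GSIR) operator of Lee, Li and Chiaromonte (2013). The method retains only the leading eigenfunctions. We ask how many are needed for exact sufficiency, at the population level, in the model $Y=h(X)+\varepsilon$ with a $q$-dimensional response. We show that no finite number need suffice, even when the central class is complete and the operator has finite trace and simple nonzero eigenvalues. Such examples exist for every positive, spherical error density satisfying mild regularity and tail conditions, provided that $q\ge2$ or the tails are heavier than exponential. This covers normal errors with $q\ge2$ and $t$ errors with a finite mean in every dimension. For error densities proportional to $\exp(-|y|^\alpha)$, the worst-case number of predictors, among models with a compact operator, is one if $q=1$ and $\alpha\ge1$, and is infinite otherwise. In our examples $h(X)$ is discrete and unbounded. For normal and $t$ errors we prove that unboundedness is necessary.

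## 1. Introduction

This paper determines how far the exhaustiveness of generalized sliced inverse regression extends from its whole operator to the finitely many predictors that the method reports.

Nonlinear sufficient dimension reduction seeks the smallest $\sigma$-field $\mathcal G_{Y|X}\subseteq\sigma(X)$ given which $X$ and $Y$ are independent. The centered, square-integrable, $\mathcal G_{Y|X}$-measurable functions form the central class $\mathfrak S_{Y|X}$. Let $E_{X|Y}$ be the operator $\phi\mapsto E[\phi(X)|Y]$. The central class is *complete* if this operator is injective on it. Lee, Li and Chiaromonte (2013) showed that completeness implies
$$\overline{\operatorname{ran}}\,(E_{X|Y}^*E_{X|Y})=\mathfrak S_{Y|X}. \tag{1}$$
Their first example of completeness is regression with additive error. Their GSIR algorithm estimates the first $d$ eigenfunctions $\phi_1,\dots,\phi_d$ of the operator in (1), and one would like to know that, for some $d$,
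$$Y\perp\!\!\!\perp X\mid \phi_1(X),\dots,\phi_d(X). \tag{2}$$
The same eigenfunctions are the targets of kernel canonical correlation analysis [Fukumizu, Bach and Gretton (2007)].

Recent theory obtains statements like (2) by assuming that a related regression operator has finite rank; see Choi, Tang and Li (2026), Assumption 7. Under completeness, however, the operator in (1) has finite rank only if $\mathcal G_{Y|X}$ is a finite $\sigma$-field.

The closest results that do not rely on finite rank come from the literature on canonical variates. Total positivity makes the first variate monotone [Schriever (1983), Buja (1990)]. For normal pairs the variates are Hermite polynomials [Lancaster (1957)], so arbitrarily many polynomials in a strong coordinate can precede a weak coordinate. This horseshoe effect makes $d$ large, but leaves it finite. Likewise, finitely many Laplace eigenfunctions embed a closed manifold [Bates (2014)]. We know of no earlier example, with a standard error law and a compact operator, in which (2) fails for every $d$.

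In Section 2 we define the *exhaustive order* as the least $d$ satisfying (2). In Section 3 we show that it is one for scalar, positive, log-concave error densities. We also show that it is finite for bounded regression functions with normal or $t$ errors. In Section 4 we give the main result, that the order can be infinite, and derive it from an extension lemma. The lemma is proved for light tails in Section 5, and for exponential and heavier tails in Section 6. Section 7 discusses the scope of the results.

## 2. The exhaustive order of GSIR

Consider the model
$$Y=U+\varepsilon,\qquad U=h(X)\in\mathbb R^q,\qquad \varepsilon\perp\!\!\!\perp X, \tag{3}$$
where $U$ is nonconstant and $E|U|^2<\infty$. We call the law $\mu$ of $U$ the *design*. If $X$ is any random vector without atoms, every design arises from some measurable $h$. We always assume condition (A) below, and from Section 4 on we also assume (B).

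**(A)** The error has mean zero and a bounded, positive, continuous density $f$. Its characteristic function is nonzero on a dense set.

**(B)** $f(y)=F(|y|)$, where $F$ is continuously differentiable for large $r$ and, for some $c>0$ and $\alpha\ge0$,
$$s(r):=-F'(r)/F(r)\sim c\,r^{\alpha-1}\qquad(r\to\infty).$$

Both conditions hold for $f(y)\propto\exp(-|y|^\alpha)$ with $\alpha>0$. They hold with $\alpha=0$ for the spherical $t_\nu$ law, for which we always take $\nu>1$. Each of these laws is a scale mixture of normals or has an analytic characteristic function, which gives the last part of (A).

Under (A) and (B), $F$ is eventually decreasing and $E|\varepsilon|<\infty$. Hence
$$r^2F(r)\to0,\qquad rP(|\varepsilon|>r)\to0. \tag{4}$$

Let $g=f*\mu$ be the density of $Y$. For $\phi\in L_2(\mu)$ define
$$\psi(y)=\frac{1}{g(y)}\int\phi(u)f(y-u)\,\mu(du),\qquad K\phi(u)=\int f(y-u)\psi(y)\,dy. \tag{5}$$
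Thus $\psi(Y)=E[\phi(U)|Y]$ and $K\phi(U)=E[\psi(Y)|X]$.

Since $E(Y|X)=U$, a statistic is sufficient exactly when $U$ is almost surely a function of it. In particular $\mathcal G_{Y|X}=\sigma(U)$. If $\psi=0$, then by (A) the Fourier transform of $\phi\mu$ vanishes, so $\phi=0$. Hence the central class is complete, as in Proposition 1 of Lee, Li and Chiaromonte (2013). The operator in (1) equals $K$ on the central class and vanishes on its orthogonal complement.

When $K$ is compact, write $\lambda_1\ge\lambda_2\ge\cdots>0$ for its eigenvalues on the centered functions, and $\phi_1,\phi_2,\dots$ for orthonormal eigenfunctions. The variables $\phi_j(U)$ are the population GSIR predictors.

**Definition 1.** Suppose $K$ is compact. The *exhaustive order* $d(\mu)$ is the least $d$ such that $(\phi_1(U),\dots,\phi_d(U))$ is sufficient for some choice of the eigenfunctions. If there is no such $d$, then $d(\mu)=\infty$.

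## 3. Models of finite order

We begin with the most favorable case. The argument is the classical one from total positivity, and we include it for completeness.

**Proposition 1.** *If $q=1$, $f$ is log-concave and $K$ is compact, then $d(\mu)=1$.*

*Proof.* The family $f(y-u)$ has monotone likelihood ratio. So if $\phi$ is nondecreasing, then $\psi$ and $K\phi$ are nondecreasing. On centered functions, $(K/\lambda_1)^k$ converges to the projection onto the leading eigenspace. This projection therefore preserves the closed cone of centered nondecreasing functions. The cone has dense span, so it contains a leading eigenfunction $\phi_1$.

The corresponding $\psi$ is nondecreasing and nonconstant. Because $f>0$, the function $\lambda_1\phi_1(u)=E\psi(u+\varepsilon)$ is strictly increasing on a set of full measure. ∎

Analyticity gives a finite order in any dimension.

**Proposition 2.** *If the error is normal or $t$, and $U$ is bounded, then $K$ has finite trace and $d(\mu)<\infty$.*

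*Proof.* Let $J$ be a closed cube containing the support of $\mu$. The integral $\int|f(y-z)|^2/g(y)\,dy$ is bounded for $z$ in a complex neighborhood of $J$. For standard normal errors this follows from $g(y)\ge C^{-1}e^{-(|y|+C)^2/2}$. For $t$ errors it follows from $|f(y-z)|\le Cf(y)\le C'g(y)$. Hence
$$\operatorname{tr}K=\iint \frac{f(y-u)^2}{g(y)}\,dy\,\mu(du)<\infty,$$
and (5) gives each $\phi_j$ a version that is analytic near $J$.

The ring of germs of real analytic functions along a compact cube is Noetherian [Frisch (1967)]. So the ideal generated by all the functions $\phi_j(u)-\phi_j(v)$ along $J\times J$ is generated by those with $j\le d$, for some $d$. If $\phi_1,\dots,\phi_d$ agree at two points of $J$, then all the $\phi_j$ agree there.

By completeness, a subsequence of the eigenfunction expansion of $u-EU$ converges on a Borel set of full measure. On that set $(\phi_1,\dots,\phi_d)$ is injective, and so has a Borel inverse. ∎

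With heavy-tailed errors, the conclusion of Proposition 1 already fails in the ordinary linear model with normal predictors.

**Proposition 3.** *If $q=1$, $U$ is normal and the error is $t$, then $K$ has finite trace and no single $\phi_j(U)$ is sufficient.*

*Proof.* The ratio $f(y-u)/f(y)$ and its reciprocal are at most $C(1+|u|)^{\nu+1}$, and both tend to 1 as $|y|\to\infty$. Hence the trace is finite, and the function $\psi$ associated with $\phi_j$ is bounded and tends to $E\phi_j(U)=0$.

By (5), $\phi_j$ is continuously differentiable and vanishes at $\pm\infty$. By Sard's theorem it attains some nonzero regular value, necessarily at least twice. It thus maps two disjoint intervals diffeomorphically onto the same interval, and $U$ is not a function of $\phi_j(U)$. ∎

## 4. Complete models of infinite order

The next theorem is our main result.

**Theorem 1.** *Suppose (A) and (B) hold, and either $q\ge2$ or $\alpha<1$. Then there is a countably supported design $\mu$ with finite second moment such that:*

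1. *the central class is complete, and $K$ has finite trace and simple eigenvalues;*
2. *for every $d$ there are distinct atoms $u,v$ of $\mu$ with $\phi_j(u)=\phi_j(v)$ for all $j\le d$.*

*In particular, $d(\mu)=\infty$. Moreover, $d(\cdot)$ is unbounded on finitely supported designs.*

Since $\mu$ is discrete, a single real function generates $\mathcal G_{Y|X}$. The failure is therefore due to the way GSIR ranks functions, and not to the dimension of the problem. Together with Proposition 1, the theorem gives a classification.

**Corollary 1.** *Let $f(y)\propto\exp(-|y|^\alpha)$ on $\mathbb R^q$, with $\alpha>0$. Over designs with compact $K$,*
$$\max_\mu d(\mu)=\begin{cases}1,& q=1\text{ and }\alpha\ge1,\\ \infty,&\text{otherwise.}\end{cases}$$
*For $t$ errors the maximum is $\infty$ for every $q$.*

We build $\mu$ in stages. Each stage adds a pair of atoms that the earlier eigenfunctions nearly fail to distinguish, along with parameters that control the discrepancy. Since $f>0$, each new atom disturbs all the eigenfunctions. We therefore solve the equations of all stages simultaneously at the end. The use of a topological argument to carry an exact spectral property away from a degenerate limit is in the spirit of Colin de Verdière (1988).

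### 4.1. Finite designs

Let $S$ be a set of $n+1$ points with positive weights $p_a$. We do not normalize the weights, since rescaling leaves $K$ unchanged. Then
$$K(a,a')=E\pi_{a'}(a+\varepsilon),\qquad \pi_a(y)=p_af(y-a)/g(y).$$
This is a stochastic matrix with positive entries and positive eigenvalues, and $p_aK(a,a')$ is symmetric. If $\phi$ is a right eigenvector, then $(p_a\phi(a))_a$ is a left eigenvector.

Suppose we add atoms of total weight $m$, and mark the enlarged objects with primes. Symmetry gives, for $a,a'\in S$,
$$0\le K(a,a')-K'(a,a')\le K'(a,S'\setminus S)\le m/p_a. \tag{6}$$

A *family* consists of a fixed set $S$ and weights $p(b)$ that depend continuously on a parameter $b$ in a compact cube $B$. The cube may be a single point. All limits below are uniform in the parameters. We repeatedly use the fact that, when matrices converge to a limit with simple real eigenvalues, their eigenvalues and suitably normalized left and right eigenvectors also converge.

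Call $x_0\in S$ a *root* if there are unit vectors $e,e'$ with $\langle e,e'\rangle<0$ such that $x_0$ is the unique maximizer over $S$ of both $\langle e,\cdot\rangle$ and $\langle e',\cdot\rangle$. Write $x^{(1)}$ for the first coordinate of $x$, and set
$$\tau(x)=\begin{cases}x^{(1)},&\alpha<1,\\ \exp(cx^{(1)}),&\alpha=1,\\ I(x=x_0)\ \text{ for a root }x_0,&\alpha>1.\end{cases}$$

**Definition 2.** A family is *admissible* if, for all $b$, the eigenvalues of $K$ are simple and
$$\ell(\phi_j):=\sum_{a\in S}p_a\phi_j(a)\tau(a)\ne0,\qquad j=1,\dots,n.$$
When $\alpha>1$, this is required for some root that does not depend on $b$.

The eigenvectors of an admissible family can be chosen continuously in $b$. Under the hypotheses of Theorem 1, any design supported on $0$ and the first coordinate vector is admissible.

**Lemma 1 (Extension).** *Assume the hypotheses of Theorem 1. Take an admissible family on $n+1$ points, and let $\eta>0$. Keeping the old weights, one can add atoms to obtain an admissible family indexed by $(b,\xi)\in B\times[-1,1]^n$ such that*
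$$\sum_{x\in S'\setminus S}\bigl\{K'(x,x)+(1+|x|^2)p'_x\bigr\}\le\eta. \tag{7}$$
*Furthermore, there are two new atoms $u\neq v$ and a continuous invertible matrix $H(b,\xi)$ such that*
$$\bigl\|H\,\bigl(\phi_j'(u)-\phi_j'(v)\bigr)_{j=1}^n-\xi\bigr\|_\infty\le\tfrac12. \tag{8}$$

The normalization of the $\phi'_j$ does not matter, since it can be absorbed into $H$. We prove the lemma in Sections 5 and 6.

### 4.2. Passage to the limit

*Proof of Theorem 1.* Start from any admissible design and apply Lemma 1 repeatedly, with numbers $\eta_k\le2^{-k}$ chosen below. Stage $k$ produces a support $S_k$, a parameter $\xi_k\in[-1,1]^{n_k}$, atoms $u_k,v_k$ and a matrix $H_k$. Here $n_k=|S_{k-1}|-1\to\infty$.

Enumerate the atoms in order of appearance. Regard the symmetric matrix
$$T_k(x,x')=(p_x/p_{x'})^{1/2}K_k(x,x')$$
as an operator on $\ell_2$ by padding it with zeros. Its eigenvectors with nonzero eigenvalues are the vectors $(p_x^{1/2}\phi(x))_x$, where $\phi$ is an eigenvector of $K_k$.

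We first note that
$$\|T_{k+1}-T_k\|\le C_k\eta_{k+1}^{1/2},$$
where $C_k$ depends only on the first $k$ stages. The old block is controlled by (6). The mixed entries satisfy $T_{k+1}(x,a)^2\le p_x/p_a$. The new block is positive semidefinite, with trace at most $\eta_{k+1}$.

After stage $k$, choose $\delta_k>0$, with $\delta_k\le\delta_{k-1}/2$, so that the following holds for all parameter values. Every self-adjoint operator within $\delta_k$ of $T_k$ has $|S_k|$ simple leading eigenvalues, and using its eigenvectors changes the vector in (8) for stage $k$ by at most $1/2$. This is possible because the parameter cube is compact. Then choose $\eta_{k+1}$ so that $\|T_{k+1}-T_k\|\le\delta_k/2$.

Let $b=(\xi_1,\xi_2,\dots)$ range over the product of all the cubes. The operators $T_k(b)$ converge uniformly to a continuous limit $T(b)$, with $\|T-T_k\|\le\delta_k$. By (7), the limiting weights define a design $\mu_b$ with finite second moment. By dominated convergence in each entry, $T(b)$ represents the operator $K$ of $\mu_b$. Its eigenvalues are simple by the choice of the $\delta_k$. Adding atoms decreases the existing diagonal entries, so its trace is at most $\operatorname{tr}T_0+\sum_k\eta_k$. Completeness was shown in Section 2.

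Using the eigenfunctions of $\mu_b$, put
$$G_k(b)=H_k\,\bigl(\phi_j(u_k)-\phi_j(v_k)\bigr)_{j=1}^{n_k}.$$
Each $G_k$ is continuous, and $\|G_k(b)-\xi_k\|_\infty\le1$. Thus $b\mapsto(\xi_k-G_k(b))_k$ is a continuous map of the Hilbert cube into itself. By Schauder's theorem it has a fixed point. At that point every $G_k$ vanishes, which proves assertion 2.

A function that takes the same value at two atoms of $U$ does not determine $U$, so $d(\mu)=\infty$. Stopping at stage $k$ and using Brouwer's theorem gives a finite design with $d(\mu)>n_k$. ∎

For the two standard error laws, such examples lie near every design.

**Corollary 2.** *For normal errors with $q\ge2$, and for $t$ errors with $q\ge1$, the designs described in Theorem 1 are weakly dense among all designs.*

*Proof.* The construction can start at any admissible design and add arbitrarily little weight. So it suffices to approximate a finite design by admissible ones. In the normal case, first add a remote atom $x_0$ of small weight. It is a root, and it remains one when the other atoms move slightly.

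We claim that a slight perturbation of the support carries some admissible weights. Insert the atoms one at a time, beginning with $x_0$ in the normal case. As the weight of a new atom $x$ tends to zero,
$$K'\to\begin{pmatrix}K&0\\k_x&0\end{pmatrix},\qquad k_x=\bigl(E\pi_a(x+\varepsilon)\bigr)_{a\in S}.$$
The limit has the old left eigenvectors and the new one $(-k_xK^{-1},1)$. So the spectral conditions of Definition 2 persist for small weights, provided $k_xK^{-1}\tau\ne\tau(x)$.

The left side of this inequality is bounded and analytic in $x$. In the $t$ case the right side is the unbounded function $x^{(1)}$. In the normal case the right side is zero for $x\ne x_0$, while the left side equals 1 at $x_0$. In both cases a dense set of $x$ will do, which proves the claim.

On the perturbed support, admissibility is equivalent to
$$\det(\mathbf 1,\tau,K\tau,\dots,K^{n-1}\tau)\ne0.$$
This determinant is analytic in the positive weights and is not identically zero. Admissible weights are therefore dense. ∎

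## 5. Extension under light tails

In this section $\alpha>1$ and $q\ge2$. A remote atom is then confused essentially only with the nearest old atom, which lets us attach chains of atoms.

**Lemma 2.** *Take a family on $S$, and let $x_0$ be the unique maximizer of $\langle e,\cdot\rangle$ over $S$, where $|e|=1$. Let $\theta_1,\dots,\theta_m\in(0,1/2]$ be continuous functions of the parameter. Let $M$ be the matrix whose rows indexed by $S$ are those of $K$, and whose only other nonzero entries are*
$$M(x_i,x_i)=\theta_i,\qquad M(x_i,x_{i-1})=1-\theta_i,\qquad i=1,\dots,m.$$
*One can add atoms $x_i=x_{i-1}+L_ie$, with continuous weights, so that $K'-M$ and $\sum_{i\ge1}(1+|x_i|^2)p'_{x_i}$ are arbitrarily small. The last length $L_m$ may be taken arbitrarily large.*

*Proof.* By induction it suffices to add one atom $x=x_0+Le$. As its weight runs through $(0,\infty)$, the entry $K'(x,x)$ increases strictly from 0 to 1. So the equation $K'(x,x)=\theta_1$ defines a continuous weight $p'_x$.

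Choose $R$ with $P(|\varepsilon|\le R)\ge3/4$. Since $\theta_1<9/16$, we have $\pi_x'(y)<3/4$ for some $y$ within $R$ of $x$. Thus $p'_x\le CF(L-C)=o(L^{-2})$. By (6), the rows indexed by $S$ converge to those of $M$.

For $a\in S\setminus\{x_0\}$ and fixed $z$,
$$|x+z-a|-|x+z-x_0|\to\langle e,x_0-a\rangle>0.$$
Since $s(r)\to\infty$, it follows that $f(x+z-a)/f(x+z-x_0)\to0$. Dominated convergence gives $K'(x,a)\to0$, and hence $K'(x,x_0)\to1-\theta_1$. ∎

Suppose $M$ has simple eigenvalues. They are the eigenvalues of $K$ and the $\theta_i$. Put
$$P(\lambda)=\prod_{i=1}^m\frac{\lambda-\theta_i}{1-\theta_i}.$$
Solving the eigenvalue equations along the chain gives three facts.

(a) An eigenvector $\phi$ of $K$ with eigenvalue $\lambda$ extends to a right eigenvector of $M$, with $\phi(x_m)=\phi(x_0)/P(\lambda)$.

(b) The right eigenvector for $\theta_i$ is nonzero exactly at $x_i,\dots,x_m$.

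(c) The left eigenvector $l$ for $\theta_i$ is nonzero at $x_1,\dots,x_i$, and
$$l(x_0)=l(x_1)(1-\theta_1)\,(\theta_iI-K)^{-1}(x_0,x_0).$$
If $\theta_i$ lies below the spectrum of $K$, the last factor is negative, and so $l(x_0)\neq0$.

*Proof of Lemma 1 when $\alpha>1$.* Let $x_0$ be the root, with directions $e,e'$. Fix distinct positive constants $\theta_1,\dots,\theta_{n+1}$ whose sum is less than $\min(\eta,\min_B\lambda_n)/4$, and form $P$ from them. Let $I_\xi$ be the polynomial of degree less than $n$ with $I_\xi(\lambda_j)=\xi_j$ for $j\le n$. Define
$$Q(\lambda)=P(\lambda)+(\lambda-1)\Bigl\{\kappa\prod_{j=1}^n(\lambda-\lambda_j)+\kappa'I_\xi(\lambda)\Bigr\}.$$

Take $\kappa>0$ small, and then $\kappa'>0$ much smaller. The polynomial $Q$ then has $n+1$ simple real zeros $\theta_i'(b,\xi)$, which are continuous and close to the $\theta_i$. None of them equals any $\theta_i$, because $Q(\theta_i)\ne0$. Since $Q(1)=1$,
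$$Q(\lambda)=\prod_{i=1}^{n+1}\frac{\lambda-\theta_i'}{1-\theta_i'}.$$

Use Lemma 2 to attach a chain at $x_0$ in direction $e$, with parameters $\theta_i$ and last atom $u$. If the approximation is close enough, the eigenvalues are simple and differ from all the $\theta_i'$. By (a), (c) and the relation between left and right eigenvectors, no eigenvector vanishes at $x_0$.

Because $\langle e,e'\rangle<0$, the point $x_0$ still uniquely maximizes $\langle e',\cdot\rangle$. Attach a second chain there in direction $e'$, with parameters $\theta_i'$ and last atom $v$. If this approximation is also close enough, the eigenvalues remain simple, and by (a) and (b) no eigenvector vanishes at $v$.

When the last step is long, $v$ is a root for two directions at angles $\pm60^\circ$ from $e'$. The enlarged family is therefore admissible, and (7) holds.

Finally, by (a), for $j\le n$ the difference $\phi_j'(u)-\phi_j'(v)$ can be made arbitrarily close to
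$$\phi_j(x_0)\Bigl\{\frac1{P(\lambda_j)}-\frac1{Q(\lambda_j)}\Bigr\}=\frac{\kappa'(\lambda_j-1)\phi_j(x_0)}{P(\lambda_j)Q(\lambda_j)}\,\xi_j .$$
The coefficient of $\xi_j$ is continuous and nonzero. Hence (8) holds with a diagonal $H$. ∎

## 6. Extension under exponential and heavy tails

Now let $\alpha\le1$, with $q\ge2$ if $\alpha=1$. A remote atom is confused with all the old atoms, so chains are not available. We use two remote clusters instead.

Let $e$ be the first coordinate vector and let $\gamma=\lim s(r)$. Thus $\gamma=c$ if $\alpha=1$, and $\gamma=0$ otherwise. For any family, (B) gives
$$\frac{g(Le+y)}{g(Le)}\to \exp(-\gamma y^{(1)}),\qquad \frac{g(Le)}{F(L)}\to Z:=\sum_{a\in S}p_a\exp(\gamma a^{(1)}) \tag{9}$$
as $L\to\infty$.

Let $\Lambda$ be the first coordinate axis if $\gamma=0$, and the second if $\gamma>0$. The first limit in (9) is invariant under translations along $\Lambda$. For $x,x'\in\Lambda$ define
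$$A(x,x')=A_0^{-1}\int f(y-x)f(y-x')\exp(\gamma y^{(1)})\,dy,$$
where $A_0$ is chosen so that $A(x,x)=1$. This is the autocorrelation of the square-integrable function $f(y)\exp(\gamma y^{(1)}/2)$. It is positive and strictly positive definite, depends only on $x-x'$, and tends to zero as $|x-x'|\to\infty$.

### 6.1. Two clusters with matching moments

For distinct points $x_1,\dots,x_N\in\Lambda$ and positive weights $w$, write $A=(A(x_i,x_k))$ and $W=\operatorname{diag}(w)$. Define
$$R_k(w)=\bigl((AW)^k\mathbf 1\bigr)_1,\qquad R=(R_1,\dots,R_n).$$
Call the configuration *cyclic* if the vectors $(AW)^k\mathbf 1$, $k\ge0$, span $\mathbb R^N$. Equivalently, $AW$ has simple eigenvalues and $\sum_iw_i\chi_i\ne0$ for every eigenvector $\chi$.

**Lemma 3.** *For every $n$ there are points $x_1,\dots,x_N$ and cyclic weight vectors $w,\tilde w$ such that $R(w)=R(\tilde w)$, the derivative of $R$ at $\tilde w$ has rank $n$, and $AW$ and $A\tilde W$ have no common eigenvalue.*

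*Proof.* We first obtain rank $n$. Work with power series in $z$ modulo $z^{n+1}$, and put $\Gamma=(I-zAW)^{-1}$. The $i$th column of the derivative of $R$ is the coefficient vector of
$$\frac{\partial}{\partial w_i}(\Gamma\mathbf 1)_1=z\,(\Gamma A)_{1i}\,(\Gamma\mathbf 1)_i .$$
A single point is a cyclic configuration. Among all cyclic configurations choose one of maximal rank, and let $V$ be the span of its columns.

Add a point $x$ whose weight $\zeta>0$ is not an eigenvalue of $AW$, and let $|x|\to\infty$. The enlarged configuration is eventually cyclic, and its old columns converge to the original ones. In the enlarged configuration,
$$(\Gamma\mathbf 1)_x\to\frac1{1-\zeta z},\qquad (\Gamma A)_{1x}=\frac1{1-\zeta z}\sum_{k=1}^N\Gamma_{1k}A(x_k,x).$$
Divide the new column by $\sum_kA(x_k,x)$. Along a subsequence that does not depend on $\zeta$, it converges to
$$\frac{z\,\beta(z)}{(1-\zeta z)^2},$$
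where $\beta$ is a convex combination of the original series $\Gamma_{1k}$. The coefficient of $z$ in $\beta$ is positive.

By maximality of the rank, this limit belongs to $V$ for all but finitely many $\zeta>0$. The series $(1-\zeta z)^{-2}$ span all truncated series, so $V$ contains $z^2,\dots,z^n$. The first column has $z$-coefficient 1. Hence the rank is $n$. By adding further remote points we may also assume that $N>n$.

We next separate the spectra. The polynomial $\det(I-AW)$ has degree one in each $w_i$, so two nonconstant factors would involve disjoint sets of variables. For $w_i$ and $w_k$ in different factors, the coefficient of $w_iw_k$ would then be 1, whereas it is $1-A_{ik}^2$. So this polynomial is irreducible, and so is its homogenization $\det(\theta I-AW)$. The eigenvalues $\theta_1(w),\dots,\theta_N(w)$ are therefore conjugate over the field $\mathbb R(w)$.

If one eigenvalue were algebraic over $\mathbb R(R_1,\dots,R_n)$, all of them would be. But the $N$ nonconstant coefficients of the characteristic polynomial are algebraically independent, because their lexicographically leading monomials are $w_1,\ w_1w_2,\ \dots,\ w_1\cdots w_N$. This contradicts $N>n$.

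By the Jacobian criterion for algebraic independence, we can therefore perturb $w$ so that no $\nabla\theta_i$ lies in the span of $\nabla R_1,\dots,\nabla R_n$. The level manifold of $R$ through $w$ then contains a curve along which every $\theta_i$ has nonzero derivative at $w$. Take $\tilde w\ne w$ close to $w$ on this curve. ∎

For points $x_i\in\Lambda$ with weights $\omega_i$, define the *cluster operator*
$$K_\omega(i,k)=\int\frac{f(y-x_i)\,\omega_kf(y-x_k)}{\exp(-\gamma y^{(1)})+\sum_l\omega_lf(y-x_l)}\,dy .$$
It is self-adjoint and positive definite with respect to the weights $\omega$.

**Lemma 4.** *Let $\lambda_1(b)>\dots>\lambda_n(b)>0$ be continuous on $B$. There are points of $\Lambda$, two of them labeled $u$ and $v$, and continuous weights $\omega(\xi)$, $\xi\in[-1,1]^n$, such that:*

1. *$K_\omega$ has arbitrarily small trace and simple eigenvalues, and $\sum_i\omega_i\chi_i\ne0$ for each eigenvector $\chi$;*
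2. *there is a continuous invertible matrix $H_0(b)$ with $\|H_0D-\xi\|_\infty\le1/4$, where*
$$D_j=\bigl[(\lambda_jI-K_\omega)^{-1}\mathbf 1\bigr]_u-\bigl[(\lambda_jI-K_\omega)^{-1}\mathbf 1\bigr]_v .$$

*Proof.* Take $w,\tilde w$ from Lemma 3. For small $\kappa>0$, the implicit function theorem gives continuous weights $\tilde w(\xi)$ near $\tilde w$ with
$$R(w)-R(\tilde w(\xi))=\kappa\xi .$$
Put the weights $w$ on $x_1,\dots,x_N$, and put $\tilde w(\xi)$ on a translate of these points along $\Lambda$. Let $u$ and $v$ be the two copies of $x_1$.

As the translation grows, the matrix $AW$ of the union converges to a direct sum of two cyclic blocks with disjoint spectra. Fix the translation so large that the union is cyclic and
$$\bigl|[(AW)^k\mathbf 1]_u-[(AW)^k\mathbf 1]_v-\kappa\xi_k\bigr|\le\kappa/8,\qquad k=1,\dots,n.$$

Let $\omega$ be these weights multiplied by $t/A_0$. Then $K_\omega/t\to AW$ as $t\downarrow0$, which gives assertion 1. The Neumann series gives
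$$D_j=\sum_{k=1}^n\lambda_j^{-k-1}\bigl\{[K_\omega^k\mathbf 1]_u-[K_\omega^k\mathbf 1]_v\bigr\}+O(t^{n+1}).$$
The matrix $\mathcal V=(\lambda_j^{-k-1})_{j,k\le n}$ is invertible, since the $\lambda_j$ are distinct. Assertion 2 follows for small $t$ with $H_0=\kappa^{-1}\operatorname{diag}(t^{-1},\dots,t^{-n})\mathcal V^{-1}$. ∎

### 6.2. Attaching the clusters

*Proof of Lemma 1 when $\alpha\le1$.* Apply Lemma 4 to the eigenvalues of the given family, with $\operatorname{tr}K_\omega<\min(\eta,\min_B\lambda_n)/2$. Add the set $\mathcal C$ of atoms $Le+x_i$, with weights $g(Le)\omega_i$, and let $L\to\infty$. By (6), (9) and dominated convergence, the blocks of $K'$ satisfy
$$K'_{SS}\to K,\qquad K'_{S\mathcal C}=O(F(L)),\qquad K'_{\mathcal{CC}}\to K_\omega,$$
and $K'_{\mathcal CS}$ also converges. Together with (4), this proves (7).

The limit is block triangular with simple eigenvalues. So for large $L$ the eigenvalues of $K'$ are simple, and for $j\le n$ we have $\lambda'_j\to\lambda_j$ and $\phi_j'|_S\to\phi_j$, with $\phi_j'$ bounded.

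*The old eigenfunctions on the cluster.* Fix $j\le n$ and put $\psi_L=\sum_{a\in S}\phi'_j(a)\pi_a$. Let $\sigma_L=1$ if $\alpha=1$, and $\sigma_L=s(L)$ if $\alpha<1$. We claim that
$$\psi_L(Le+y)/\sigma_L\to\ell(\phi_j)/Z\quad\text{in }L_1\bigl(f(y-x_i)\,dy\bigr). \tag{10}$$

For $\alpha=1$ this follows by bounded convergence, since $\pi_a(Le+y)\to p_a\tau(a)/Z$.

For $\alpha<1$, condition (B) gives, as $|y|\to\infty$,
$$\frac{f(y-a)}{f(y)}=1+s(|y|)\bigl\{\langle y/|y|,a\rangle+o(1)\bigr\}.$$
Since $\phi_j'$ is centered under the enlarged design, $\sum_{a\in S}p_a\phi_j'(a)=O(F(L))=o(s(L))$. These two facts give pointwise convergence in (10). They also give a uniform bound for the left side of (10) on $|y|\le L/2$. The remaining region has probability $o(1/L)=o(s(L))$ by (4), and $\psi_L$ is bounded. This proves (10).

Write $\pi'_{\mathcal C}=\sum_{x\in\mathcal C}\pi'_x$. The eigenvalue equation at $Le+x_i$ reads
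$$\bigl[(\lambda_j'I-K'_{\mathcal{CC}})\,\phi'_j|_{\mathcal C}\bigr]_i=\int f(y-x_i)\{1-\pi'_{\mathcal C}(Le+y)\}\,\psi_L(Le+y)\,dy .$$
By (10), the right side divided by $\sigma_L$ tends to $[\mathbf 1-K_\omega\mathbf 1]_i\,\ell(\phi_j)/Z$. Hence
$$\frac{\phi_j'|_{\mathcal C}}{\sigma_L}\to\frac{\ell(\phi_j)}Z\Bigl\{\mathbf 1+(1-\lambda_j)(\lambda_jI-K_\omega)^{-1}\mathbf 1\Bigr\}. \tag{11}$$
In particular, at the two labeled atoms,
$$\frac{Z\{\phi_j'(u)-\phi_j'(v)\}}{\sigma_L\,\ell(\phi_j)(1-\lambda_j)}\to D_j .$$
Lemma 4 now gives (8) for large $L$.

*Admissibility.* The vector in braces in (11) has positive entries, and $\tau>0$ on $\mathcal C$. So for $j\le n$ the contribution of $\mathcal C$ to $\ell'(\phi_j')$ has the sign of $\ell(\phi_j)$. The contribution of $S$ tends to $\ell(\phi_j)$. Thus $\ell'(\phi_j')\ne0$.

Each remaining centered eigenvector $\chi'$ converges on $\mathcal C$ to an eigenvector $\chi$ of $K_\omega$. Its eigenvalue stays away from the spectrum of $K$, and $K'_{S\mathcal C}=O(F(L))$, so $\chi'|_S=O(F(L))$. Also $\tau(Le)\to\infty$ and $\tau(Le+x_i)/\tau(Le)\to1$. Therefore
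$$\frac{\ell'(\chi')}{g(Le)\,\tau(Le)}\to\sum_i\omega_i\chi_i\ne0 .$$
The enlarged family is admissible for large $L$. ∎

## 7. Concluding remarks

Completeness guarantees that the GSIR operator recovers the central class. We have shown that this guarantee cannot be strengthened to one about finitely many leading predictors, even with additive normal or $t$ errors, finite trace and simple eigenvalues. Within the exponential power family, the only exception is a scalar response with log-concave error, where one predictor is enough. Because the result concerns the population operator, no choice of a finite $d$ restores exact sufficiency, however accurately the eigenfunctions are estimated.

Theorem 1 is a statement about exact sufficiency. The atoms that the first $d$ predictors confuse have small probability, and we give no lower bound on the resulting prediction loss. The theorem also concerns the operator in (1), and does not cover later versions of GSIR that rank functions by reproducing kernel norms.

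Two questions remain open. The first is whether the order can be infinite under normal or $t$ errors when $h(X)$ has a Lebesgue density. The second is what happens for scalar errors that have $\alpha\ge1$ but are not log-concave.

## References

Bates, J. (2014). The embedding dimension of Laplacian eigenfunction maps. *Appl. Comput. Harmon. Anal.* **37** 516–530.

Buja, A. (1990). Remarks on functional canonical variates, alternating least squares methods and ACE. *Ann. Statist.* **18** 1032–1069.

Choi, C. F., Tang, Y. and Li, B. (2026). On sharpened convergence rate of generalized sliced inverse regression for nonlinear sufficient dimension reduction. arXiv:2602.16606.

Colin de Verdière, Y. (1988). Sur une hypothèse de transversalité d'Arnold. *Comment. Math. Helv.* **63** 184–193.

Frisch, J. (1967). Points de platitude d'un morphisme d'espaces analytiques complexes. *Invent. Math.* **4** 118–138.

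Fukumizu, K., Bach, F. R. and Gretton, A. (2007). Statistical consistency of kernel canonical correlation analysis. *J. Mach. Learn. Res.* **8** 361–383.

Lancaster, H. O. (1957). Some properties of the bivariate normal distribution considered in the form of a contingency table. *Biometrika* **44** 289–292.

Lee, K.-Y., Li, B. and Chiaromonte, F. (2013). A general theory for nonlinear sufficient dimension reduction: Formulation and estimation. *Ann. Statist.* **41** 221–249.

Schriever, B. F. (1983). Scaling of order dependent categorical variables with correspondence analysis. *Internat. Statist. Rev.* **51** 225–238.
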